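# Hierarchical Control at Every Follower Price for Saturating Semilinear Wave Equations with a Moving Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg control of the equation $u''-u_{xx}+g(u)=0$, with $g$ bounded and Lipschitz, on an interval with one endpoint moving at subcharacteristic speed. A leader and a follower act at the fixed endpoint. The follower minimizes globally a cost that need not be convex. We prove approximate controllability for every positive follower price, and every time longer than the first round trip of a wave, in two situations.

In the first, both controls act at all times and $g$ satisfies a saturation condition at infinity, as all real multiples of $\tanh$ and $\operatorname{erf}$ do. The leader can then be chosen so that the optimal response exists and is unique. The case $g=0$ contains a theorem of I. P. de Jesus.

In the second, the controls take turns, and the follower acts within one round trip and away from the initial and final times. Here $g$ may be any nonconstant bounded monotone Lipschitz function, and the conclusion holds for all nearly optimal responses. For horizons close to the round-trip time, the leader needs only two arbitrarily short time intervals. This last statement is false for the linear and sine-Gordon equations.

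## 1 Introduction

When two agents with different aims act on one system, a rule is needed to combine their decisions. In von Stackelberg's rule [11], the leader announces a control and the follower answers by minimizing its own cost. One then asks which final states the leader can obtain.

For a linear equation and a quadratic cost, the follower's answer is characterized by an optimality system. For a semilinear equation, a solution of that system need not be a minimizer. The usual remedy is to make the follower's control so expensive that its price dominates the nonlinear terms. Our aim is to do without this remedy.

The works closest to ours are the following.

- Lions [8] introduced hierarchical boundary control for the wave equation.
- Jesus [6, Theorem 4.1] proved approximate controllability for the linear string of length $1+kt$, with $0<k<1-1/\sqrt e$ and $T$ large. The problem is first posed there with disjoint control sets, and the proof treats coinciding sets. The range $0<k<1$ is covered in [7].
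- Oliveira, Jesus and Sousa-Neto [10] treated the linear string for expanding motions with monotone speed, for large times and large prices.
- For the linear equation with one control, see Haak and Hoang [5], who identify the first round trip as the minimal time, and Gugat [4].
- Araruna, Fernández-Cara and da Silva [1, 2] obtained exact hierarchical controllability for linear and semilinear waves in fixed domains. To our knowledge, their semilinear results require large prices and proceed through first-order optimality conditions.

We extend the theorem of [6] to semilinear equations, with no condition on the price, on the size of the data, or on the size of $g$. The motion is any subcharacteristic $C^2$ motion, and $T$ is any time larger than the round-trip time $T_*$. Controllability fails for $T<T_*$.

Theorem 4.1 treats coinciding control sets. It assumes the saturation condition (G1), which leaves $g$ arbitrary on any given bounded interval. Its linear case follows from the argument of [8] and single-control results, so the new content is the nonlinear case.

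Theorem 5.1 treats disjoint control sets, with the follower confined to one round trip and away from $t=0$ and $t=T$. It assumes a condition (G2) on the Fourier transform of $g'$. Proposition 5.3 shows that its conclusion can fail for every periodic $g$, including $g=0$.

Both proofs use one device. The leader sends a thin, intense wave along the string and absorbs it on its return. This wave hardly changes the final state, but through the nonlinearity it adds a large term to the follower's cost. We shape that term so that the follower prefers what the leader wants.

Section 2 states the problem, and Section 3 deals with the follower. Sections 4 and 5 prove the two controllability theorems. Section 6 contains final comments.

## 2 Problem Formulation

Let $\alpha\in C^2(\mathbb R)$ satisfy $\inf\alpha>0$ and $\sup|\alpha'|<1$. Only its values on $[0,T]$ matter, so $1+kt$ is allowed for all $0\le k<1$. Put
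$$\widehat Q=\{(x,t):0<x<\alpha(t),\ 0<t<T\},\qquad \mathcal H=L^2(0,\alpha(T))\times H^{-1}(0,\alpha(T)).$$
Throughout, $g:\mathbb R\to\mathbb R$ is bounded and Lipschitz, and $\Sigma_1,\Sigma_2\subset(0,T)$ are measurable. The controls $w_i\in L^2(\Sigma_i)$ are extended by zero. We consider
$$
\begin{cases}
u''-u_{xx}+g(u)=0\quad\text{in }\widehat Q,\\
u(0,t)=w_1(t)+w_2(t),\qquad u(\alpha(t),t)=0,\\
(u,u')(0)=(u_0,u_1)\in L^2(0,\alpha(0))\times H^{-1}(0,\alpha(0)).
\end{cases}\tag{2.1}
$$
The follower's cost is
$$J_2(w_1,w_2)=\tfrac12\|u-u_d\|_{L^2(\widehat Q)}^2+\tfrac\sigma2\|w_2\|_{L^2(\Sigma_2)}^2 .$$
The initial data, the function $u_d\in L^2(\widehat Q)$ and the *price* $\sigma>0$ are fixed and arbitrary.

We call $w_2$ an *$\eta$-response* to $w_1$ if $J_2(w_1,w_2)\le\inf J_2(w_1,\cdot)+\eta$. Following the terminology of [6], a $0$-response is a *Nash equilibrium*.

**Definition 2.1.** The system is *approximately controllable* if, for all $z\in\mathcal H$ and $\varepsilon>0$, there are $w_1\in L^2(\Sigma_1)$ and $\eta>0$ such that every $\eta$-response to $w_1$ gives
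$$\|(u(T),u'(T))-z\|_{\mathcal H}<\varepsilon .\tag{2.2}$$

For $g=0$ the cost is strongly convex in $w_2$, so this is the notion used in [6].

**Characteristics.** Define the increasing diffeomorphism $\phi$ of $\mathbb R$ by $\phi(t-\alpha(t))=t+\alpha(t)$. A wave leaving $x=0$ at time $t$ returns at time $\phi(t)$. Put
$$T_*=\phi(0),\qquad T_-=\phi^{-1}(T),\qquad I_T=(T_-,T).$$
For $\alpha=1+kt$ one has $T_*=2/(1-k)$. We use the coordinates
$$a=t-x,\qquad s=t+x,\qquad b=\phi^{-1}(s),$$
and describe a point by $(a,s)$ or by $(a,b)$. Then
$$\widehat Q=\{b<a<s,\ 0<a+s<2T\},\qquad \partial_t^2-\partial_x^2=4\partial_a\partial_s,\qquad dx\,dt=\tfrac12\,da\,ds .$$
Double integrals are with respect to $dx\,dt$ unless indicated, and unmarked norms are $L^2$ norms.

Free waves vanishing at the moving endpoint have the form $f(a)-f(b)$, with a *profile* $f\in L^2(\phi^{-1}(0),T)$. The state of such a wave at time $T$ is
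$$\Pi f=\big(X_1-X_2,\,-(X_1+X_2)_x\big),\qquad X_1=f(T-x),\quad X_2=f(\phi^{-1}(T+x)).$$
Thus $\Pi$ maps $L^2(I_T)$ boundedly onto $\mathcal H$, and its kernel consists of the constants.

The same holds at time $0$. We fix $f$ on $(\phi^{-1}(0),0)$ once and for all so that it represents $(u_0,u_1)$. The boundary value is
$$w[f]=f-f\circ\phi^{-1},$$
and $f|_{(0,T)}\mapsto w[f]$ is an affine homeomorphism of $L^2(0,T)$.

Let $\mathcal Sq$ solve the linear equation with source $q$ and zero initial and boundary data. Extend $q$ and $\mathcal Sq$ by zero to $t<0$. In the coordinates $(a,b)$, integration over a characteristic rectangle gives
$$\mathcal Sq(a,b)=-\mathcal Sq(b,\phi^{-1}(a))+\frac12\iint_{\{b<a'<a,\ \phi^{-1}(a)<b'<b\}}q .$$
This recursion ends after a bounded number of steps. Hence
$$|\mathcal Sq(a,b)|\le C\iint_{\{a'<a,\ b'<b\}}|q|,\qquad \|\mathcal Sq\|_{W^{1,\infty}}\le C\|q\|_\infty .\tag{2.3}$$
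The map $\Pi_1q=(\mathcal Sq,\partial_t\mathcal Sq)(T)$ is bounded from $L^2(\widehat Q)$ into $H^1_0\times L^2$, and so it is compact into $\mathcal H$. The adjoint $\mathcal S^*$ solves the backward problem with zero final and boundary data. It satisfies (2.3) with the region $\{a'>a,\ b'>b\}$.

The solution of (2.1) with total control $w[f]$, and its final state, are
$$u[f]=f(a)-f(b)+N,\qquad N=-\mathcal Sg(u[f]),\qquad Z[f]=\Pi f-\Pi_1g(u[f]).\tag{2.4}$$
Picard iteration gives a unique $N=N[f]$. By (2.3), **$N$ is bounded in $W^{1,\infty}$ independently of the control.**

If $q,\tilde q$ are bounded and $|q-\tilde q|\le\varrho+C|\mathcal Sq-\mathcal S\tilde q|$ with $\varrho\ge0$, Gronwall's lemma in the variable $a$ gives
$$|\mathcal Sq-\mathcal S\tilde q|(a,b)\le C\iint_{\{a'<a\}}\varrho,\qquad \|q-\tilde q\|_{L^1}\le C\|\varrho\|_{L^1}.\tag{2.5}$$
Our nonlinear sources are uniformly bounded, so their convergence in $L^1$ implies convergence in $L^2$. In particular $u[f]$ and $Z[f]$ are continuous in $f$. Also, the solution in $\{a<a_0\}$ depends only on the control before time $a_0$.

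All of this remains true if $g(u)$ is replaced by a bounded measurable function $\gamma(x,t,u)$ that is uniformly Lipschitz in $u$. The next lemma is a standard fixed-point argument; compare Zuazua [14].

**Lemma 2.2.** *Let $T>T_*$ and let $\gamma$ be as above. Every $z\in\mathcal H$ is the final state of some profile that vanishes on $(0,T_-)$.*

*Proof.* Let $\Pi^\dagger$ be a bounded right inverse of $\Pi$. For $q\in L^2(\widehat Q)$, put $f_q=0$ on $(0,T_-)$ and $f_q=\Pi^\dagger(z+\Pi_1q)$ on $I_T$. The map
$$q\mapsto\gamma\big(\cdot,f_q(a)-f_q(b)-\mathcal Sq\big)$$
sends $\{|q|\le\|\gamma\|_\infty\}\subset L^2(\widehat Q)$ continuously into a compact subset of itself. Schauder's theorem gives a fixed point, whose final state is $z$. ∎

**Remark 2.3.** If $T<T_*$, then $f$ is prescribed on $(T_-,0)$. By (2.4), all final states lie within a bounded distance of a proper closed affine subspace of $\mathcal H$. Approximate controllability therefore fails.

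## 3 Nash Equilibrium

The cost $J_2$ contains the term $-\langle u_d,u\rangle$. Unless $w_2\mapsto u$ is affine, it is therefore nonconvex for suitable $u_d$, whatever the price. Moreover, $L^2$ boundary controls give no compactness for $u$, so the direct method does not provide a minimizer.

For coinciding control sets we use Stegall's principle [12], in the Hilbert space form of [3, Chapter 1]. Let $\Phi$ be real-valued, lower semicontinuous and bounded below on a closed ball. Then, for a dense set of vectors $\xi$, the function $\Phi-\langle\xi,\cdot\rangle$ has exactly one minimizer on that ball.

**Proposition 3.1.** *Let $\Sigma_1=\Sigma_2=(0,T)$, $w_1\in L^2(0,T)$ and $\eta>0$. Arbitrarily close to $w_1$ there is a leader $\tilde w_1$ with a unique Nash equilibrium $\tilde w_2$, such that $\tilde w_1+\tilde w_2-w_1$ is an $\eta$-response to $w_1$.*

*Proof.* Put $\Phi(w)=J_2(w_1,w-w_1)$. For the leader $w_1+\xi$, the cost of the total control $w$ is $\Phi(w)-\sigma\langle\xi,w\rangle$, up to a constant. Outside some ball $\{\|w\|\le r\}$, this expression exceeds $\Phi(0)$ for all $\|\xi\|\le1$.

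Stegall's principle gives arbitrarily small $\xi$ for which there is a unique minimizer $\tilde w$ on this ball, and hence on the whole space. It satisfies $\Phi(\tilde w)\le\inf\Phi+2\sigma r\|\xi\|$. ∎

We next record how an added wave changes the cost. Let $F\in L^2(0,T)$, extended by zero, and put $U=F(a)-F(b)$. Write the solution with profile $F+f$ as
$$u=U+v,\qquad v=f(a)-f(b)+N,\qquad N=-\mathcal Sg(u).$$
Then
$$\tfrac12\|u-u_d\|^2=\tfrac12\|v-u_d\|^2+\langle U,v\rangle+\text{const},\tag{3.1}$$
where the constant does not depend on $f$, and
$$\langle U,v\rangle=\langle U,f(a)-f(b)\rangle-\iint Pg(u),\qquad P=\mathcal S^*U .\tag{3.2}$$

## 4 On the Approximate Controllability

We make the following assumption.

**(G1)** $g=g_\infty-\kappa G$, where $g_\infty,\kappa\in\mathbb R$ and $G$ is a bounded Lipschitz function with these properties:

- $G(y)\to0$ as $y\to+\infty$, and $\inf_{(-\infty,y]}G>0$ for every $y$;
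- $G$ is $C^2$ with $G''>0$ on some half-line $[y_0,\infty)$, and for every $R>0$,
$$\lim_{y\to+\infty}\frac{|G'(y-R)|^4}{\big(\min_{[y-R,y+R]}G''\big)^3}=0 .$$

All real multiples of $\tanh$, of $\operatorname{erf}$ and of the logistic function satisfy (G1). Tails $G(y)=y^{-p}$ with $p>2$ are also allowed. Any Lipschitz function on a bounded interval has an extension satisfying (G1).

**Theorem 4.1.** *Assume (G1), $\Sigma_1=\Sigma_2=(0,T)$ and $T>T_*$. Then the system is approximately controllable for every $\sigma>0$. Moreover, for all $z\in\mathcal H$ and $\varepsilon>0$, there is a leader that has exactly one Nash equilibrium, and the corresponding state satisfies (2.2).*

*Proof.* The second assertion follows from the first and Proposition 3.1.

Suppose first that $\kappa=0$. Then $\Psi(w)=\frac12\|u-u_d\|^2$ is a convex quadratic function of the total control. Take an exact control $\bar w$ from Lemma 2.2 and put $w_1=\bar w+\sigma^{-1}\nabla\Psi(\bar w)$. The follower's cost is strongly convex and is minimal at the total control $\bar w$, which proves the claim. From now on $\kappa\ne0$.

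**Step 1. A saturated system.** Let $Q_1=\widehat Q\cap\{a>0,\ b<T_-\}$. Put $\gamma(\cdot,y)=g_\infty$ on $Q_1$ and $\gamma(\cdot,y)=g(y)$ elsewhere. Write $v_\infty[f]$, $N_\infty[f]$, $Z_\infty[f]$ for the objects (2.4) with this nonlinearity.

In $\{b<T_-\}$ the source does not depend on the control. So $N_\infty[f]$ equals a fixed function $N_*$ there. In $\{b>T_-\}$, both $a$ and $b$ lie in $I_T$. Consequently $N_\infty[f]$ and $Z_\infty[f]$ depend only on $f|_{I_T}$ modulo constants.

By Lemma 2.2 and continuity, there is a profile $\bar f$, bounded on $(0,T)$ and zero on $(0,T_-)$, with
$$\|Z_\infty[\bar f]-z\|_{\mathcal H}<\varepsilon/2 .$$
It suffices to construct leaders $w_1^n$ such that, along every sequence of $(1/n)$-responses, the final states converge to $Z_\infty[\bar f]$. Below, $n$ is large, and $C,c>0$ do not depend on $n$ or $f$.

**Step 2. The added wave.** Put $R=1+\|\bar f\|_{L^\infty(0,T)}+\|N_*\|_\infty$, and define
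$$M=|G'(n-R)|,\quad m=\min_{[n-R,n+R]}G'',\quad \vartheta=\frac{M^4}{m^3},\quad \beta=M^{2/3},\quad E=\frac{\vartheta^{1/4}}{M^2}.$$
Convexity gives $y|G'(y)|\le2G(y/2)\to0$ as $y\to+\infty$. Thus $2Rm\le M=o(1/n)$, and $\beta\to0$. Since $\vartheta\to0$,
$$EM^2=E\beta^3\to0,\qquad E\beta^2M\to0,\qquad E\beta m=\vartheta^{-1/12}\to\infty,\qquad E/n\to\infty .\tag{4.1}$$

Put $s_0=T-\beta-2\beta^3$ and $b_0=\phi^{-1}(s_0)$. For large $n$ we have $b_0>0$ and $s_0>T_-$. Let $e$ be the continuous function supported in $[s_0,T]$ defined as follows. On the *plateau* $[s_0+\beta^3,T-\beta^3]$ it starts at the value $E/\kappa$ and has slope $-n$. On the two adjacent *ramps*, of length $\beta^3$, it is affine.

For $t\in(0,T)$ put
$$F^1(t)=e'(\phi(t)),\qquad F^2(t)=1+\min(t,b_0),\qquad F=F^1+LF^2,$$
and extend these functions by zero. The number $L>0$ is chosen in Step 3. Let $U^j=F^j(a)-F^j(b)$ and $P^j=\mathcal S^*U^j$.

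We write the profile of the total control as $F+f$ and use the notation of Section 3. Since $\Sigma_2=(0,T)$, the follower chooses $f\in L^2(0,T)$ freely. Note that $U=0$ outside $Q_1$.

**Step 3. The term created by the wave.** Up to a constant, the last term of (3.2) is $\kappa\iint PG(u)$, with $P=P^1+LP^2$. The region $\{a<0\}$ contributes a constant, and $P=0$ in $\{b>T_-\}$. Two regions remain.

*The region $Q'=\widehat Q\cap\{a>0,\ b<b_0\}$.* Here $U^2\ge1$ if $b<0$, and $U^2=\min(a,b_0)-b>0$ if $b>0$. The function $P^2$ is Lipschitz and vanishes on $\{a=b\}$. It also vanishes in $\{b\ge b_0\}$, because $U^2$ does. Hence $|P^2|\le CU^2$ in $Q'$, and
$$|P|\le C_n(1+LU^2)\quad\text{in }Q',$$
with $C_n$ independent of $L$.

For $y\ge0$ put
$$\omega(y)=G(y)+\sup_{h\in\mathbb R}\frac{(1+y)\,|G(y+h)-G(y)|}{1+|h|^{3/2}} .$$
This function is bounded and tends to $0$ at infinity. To see this, use the boundedness of $G$ when $|h|\ge y/2$, and use $yG'(y)\to0$ when $|h|<y/2$.

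Since $u=LU^2+(U^1+v)$ and $N$ is uniformly bounded, Hölder's inequality gives
$$\iint_{Q'}\Big(|P|\,|G(u)-G(LU^2)|+G(u)\Big)\le C_n\|\omega(LU^2)\|_{L^4(Q')}\,(1+\|f\|^2),\tag{4.2}$$
with $C_n$ independent of $L$ and $f$. By dominated convergence, we may fix $L$ so large that the right-hand side is at most $\beta(1+\|f\|^2)$.

The set $Q_1\setminus Q'$ has measure $O(\beta)$. Therefore $\iint_{Q_1}G(u)\le C\beta(1+\|f\|^2)$, and (2.5) gives
$$\|N-N_\infty[f]\|_\infty+\|g(u)-\gamma(\cdot,v_\infty[f])\|_{L^1}\le C\beta(1+\|f\|^2).\tag{4.3}$$

*The region $\{b_0<b<T_-\}$.* In $\{b>b_0\}$ we have $P=P^1$, and
$$4P=(\phi(a)-s)\int_a^TF^1(t)\,dt+(s-a)\,e(s)-(\phi(a)-a)\,e(\phi(a)).\tag{4.4}$$
Indeed, the right-hand side has mixed derivative $\partial_a\partial_s$ equal to $F^1(a)-F^1(b)$. It vanishes on $a=b$ and for $b\ge T_-$. It also vanishes on $a=s$, where $a>s_0>T_-$. These properties determine the backward solution in $\{b>b_0\}$.

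Formula (4.4) gives $|P|\le CE$. The points for which $s$ or $\phi(a)$ lies in a ramp form a set of measure $O(\beta^3)$. The points for which both lie in the plateau form a set of measure $O(\beta^2)$, on which (4.4) gives $|P|\le C(E+n)\beta$. Together, these two sets contribute $O(E\beta^3)=o(1)$, uniformly in $f$.

What is left is the strip
$$\mathcal B=\{s\text{ in the plateau},\ T_-<a<s\}.$$
On it,
$$u=n+v,\qquad cE(s-a)\le\kappa P\le CE(s-a).\tag{4.5}$$

**Step 4. Choice of the leader.** Let $\delta=f-\bar f$. On $\mathcal B$ put
$$\bar u=n+\bar f(a)+N_*,\qquad \zeta=u-\bar u=\delta(a)-\delta(b)+(N-N_*).$$
Then $|\bar u-n|\le R-1$.

The follower's control is $w_2=w[f]+F-F\circ\phi^{-1}-w_1$. By (3.1) and (3.2), $J_2$ is the sum of
$$J_n^0(f)=\tfrac12\|v-u_d\|^2+\tfrac\sigma2\|w[f]\|^2,$$
of $\kappa\iint PG(u)$, and of a continuous affine functional of $f$. Apart from constants, $w_1$ enters only through $-\sigma\langle w_1,w[f]\rangle$. The leader can therefore prescribe the linear part of the affine functional.

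We choose $w_1^n$ so that this functional equals, up to a constant,
$$-\iint_{\mathcal B}\kappa P\,G'(\bar u)\,(\delta(a)-\delta(b)).$$
By (4.3), replacing $\delta(a)-\delta(b)$ by $\zeta$ here causes an error of at most $CE\beta^2M(1+\|f\|^2)$. Thus $J_2$ differs by a constant from a functional of the form
$$\mathcal J_n(f)=J_n^0(f)+\iint_{\mathcal B}\kappa P\,\mathcal D+o(1)(1+\|f\|^2),\qquad \mathcal D=G(u)-G(\bar u)-G'(\bar u)\zeta,$$
where $o(1)$ is uniform in $f\in L^2(0,T)$.

If $u\ge y_0$, convexity gives $\mathcal D\ge\frac m2\min(\zeta^2,1)$. If $u<y_0$, put $c_0=\inf_{(-\infty,y_0]}G>0$. For large $n$,
$$\mathcal D\ge c_0-G(\bar u)-M|\zeta|\ge\frac m2-\frac{M^2\zeta^2}{c_0}.$$
We also have $\iint_{\mathcal B}\zeta^2\le C(1+\|f\|^2)$ and $EM^2\to0$. Hence, for all $f$,
$$\mathcal J_n(f)\ge J_n^0(f)+cEm\iint_{\mathcal B}(s-a)\min(\zeta^2,1)-o(1)(1+\|f\|^2).\tag{4.6}$$

Now suppose that $f$ stays in a bounded set and that $\delta$ is constant on $(b_0,T)$. Then $|\zeta|\le C\beta$ by (4.3), and $|\mathcal D|\le2M|\zeta|$. For such profiles, (4.1) gives
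$$\mathcal J_n(f)=J_n^0(f)+o(1).\tag{4.7}$$

**Step 5. Convergence of the responses.** Let $f_n$ correspond to a $(1/n)$-response to $w_1^n$. By (4.7) with $f=\bar f$, the numbers $\mathcal J_n(f_n)$ are bounded above. Since $\sigma>0$ and $\|f\|^2\le C(1+\|w[f]\|^2)$, inequality (4.6) shows that $(f_n)$ is bounded in $L^2$. It also gives
$$\frac1\beta\iint_{\mathcal B}(s-a)\min(\zeta_n^2,1)\le\frac C{E\beta m}\to0 .$$

By Fubini's theorem, we can choose $s_n$ in the plateau so that the integral along $s=s_n$ tends to $0$. Now $s_n\to T$, and $N-N_*\to0$ uniformly on $\mathcal B$. So there are constants $\lambda_n$ with
$$f_n-\bar f-\lambda_n\to0\quad\text{in measure on }I_T .$$
These constants are bounded, because $(f_n)$ is bounded in $L^2$. Along a subsequence, $\lambda_n\to\lambda$ and $f_n\rightharpoonup f_\infty$ in $L^2(0,T)$. Moreover, $f_n\to f_\infty=\bar f+\lambda$ in $L^1(I_T)$. By (2.5) and (4.3), the corresponding functions $v_n$ converge weakly to $v_\infty[f_\infty]$.

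Let $\tilde f_n$ equal $\lambda$ on $(b_0,T_-)$ and $f_\infty$ elsewhere. Then $\tilde f_n\to f_\infty$ strongly, and (4.7) applies to $\tilde f_n$. Comparing $f_n$ with $\tilde f_n$ and using (4.6), we obtain
$$\limsup J_n^0(f_n)\le\tfrac12\|v_\infty[f_\infty]-u_d\|^2+\tfrac\sigma2\|w[f_\infty]\|^2 .$$
Both norms are weakly lower semicontinuous, so $\|w[f_n]\|\to\|w[f_\infty]\|$. Hence $f_n\to f_\infty$ strongly.

Finally, $F$ is constant on $I_T$, so $\Pi F=0$. By (4.3), the final states converge to $Z_\infty[f_\infty]=Z_\infty[\bar f]$. This limit does not depend on the subsequence, and the proof is complete. ∎

## 5 Disjoint Control Sets

When the controls take turns, the leader cannot add an arbitrary linear functional to the follower's cost. On the other hand, the follower cannot alter a wave sent during the leader's turn. We exploit this under the following assumption.

**(G2)** $g$ is Lipschitz, $g'\in L^1(\mathbb R)$, and the support of the Fourier transform $\widehat{g'}$ contains an interval $(-\xi_0,\xi_0)$ with $\xi_0>0$.

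Every nonconstant bounded monotone Lipschitz function satisfies (G2), since $\widehat{g'}(0)\ne0$. So does every nonconstant Lipschitz function whose derivative decays exponentially, since $\widehat{g'}$ is then analytic.

**Theorem 5.1.** *Assume (G2) and $T>T_*$. Let*
$$\Sigma_2\subset[\tau,\tau'],\qquad 0<\tau<\tau'<\min(T,\phi(\tau)),\qquad \Sigma_1=(0,T)\setminus\Sigma_2 .$$
*Then the system is approximately controllable for every $\sigma>0$.*

In particular, for arbitrarily small $\delta>0$ and $T_*<T\le T_*+\delta$, one may take
$$\Sigma_1=(0,\delta)\cup(T-\delta,T).\tag{5.1}$$

The proof offers the follower a finite menu of values, priced so that each time selects the value intended for it. This idea is borrowed from screening in economics; see Mussa and Rosen [9]. The menu is built by approximation with translates, in the manner of Wiener [13].

Let $\mathcal V$ be the uniform closure of the span of the constants and the translates of $g$.

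**Lemma 5.2.** *Assume (G2), and let $y_1,\dots,y_l$ be distinct real numbers. Then $\mathcal V$ contains a continuous $K\ge0$ that vanishes exactly at the $y_i$ and tends to $1$ at $\pm\infty$. It also contains Schwartz functions with any prescribed values and first derivatives at the $y_i$.*

*Proof.* The differences $g(\cdot+\lambda)-g$ belong to $C_0(\mathbb R)$. Suppose that a finite measure $\mu$ annihilates all of them. Then $\lambda\mapsto\int g(y+\lambda)\,d\mu(y)$ is constant. Differentiating and taking Fourier transforms gives $\widehat{g'}(\xi)\hat\mu(-\xi)=0$. By (G2) and continuity, $\hat\mu=0$ on $(-\xi_0,\xi_0)$. By the Hahn–Banach theorem, $\mathcal V$ contains every real Schwartz function with spectrum in that interval.

Let $\chi(y)=\int\cos(\xi y)p(\xi)\,d\xi$, where $p$ is a smooth even probability density with compact support in $(-\xi_0/l,\xi_0/l)$. Take the support so small that $\chi(y_i)\ne0$ for all $i$. We have $\chi\le1$, with equality only at $0$. So $K(y)=\prod_i(1-\chi(y-y_i))$ has the required properties. For the last assertion, multiply $\chi$ by a Hermite interpolation polynomial. ∎

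*Proof of Theorem 5.1.* Put $s_*=\min(T,\phi(\tau))$, fix $s_0$ with $\max(\tau',T_*)<s_0<s_*$, and let $I=(\tau,s_0)$. We use the coordinates $(a,s)$.

**Step 1. A reference control.** Let $f^*$ be a profile with final state $z$, given by Lemma 2.2. For profiles equal to $f^*$ before time $\tau$, define
$$Y[f](a)=f(a)+N[f](a,s_0),\qquad a\in I .$$
This function depends only on $f|_I$, and (2.5) gives
$$|N[f](a,s_0)-N[\tilde f](a,s_0)|\le C\int_\tau^a|f-\tilde f| .$$
By Picard iteration and Gronwall's lemma, $Y$ is a homeomorphism of $L^2(I)$, and
$$\|f-\tilde f\|_{L^1(I)}\le C\|Y[f]-Y[\tilde f]\|_{L^1(I)} .\tag{5.2}$$

Step functions on uniform partitions of $I$, with pairwise distinct values, are dense in $L^2(I)$. We can therefore modify $f^*$ on $I$ to obtain a profile $\bar f$ with $\|Z[\bar f]-z\|_{\mathcal H}<\varepsilon/2$ for which $\bar y=Y[\bar f]$ is such a step function. Let $y_i$ be its value on the $i$-th interval, and let $a_i$ be the midpoint of that interval. Put $\bar w_j=w[\bar f]\mathbf 1_{\Sigma_j}$.

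For $w_2\in L^2(\Sigma_2)$, let $f$ be the profile of $\bar w_1+w_2$. Then
$$f-\bar f=w_2-\bar w_2\quad\text{on }(0,s_*).\tag{5.3}$$

**Step 2. The terms that the leader can add.** Let $e\in H^1(\mathbb R)$ have compact support in $[s_0,s_*)$, and put $F=e'\circ\phi$. The support of $F$ lies in $(0,\min(\tau,T_-))$. Thus
$$w_1=\bar w_1+F-F\circ\phi^{-1}$$
belongs to $L^2(\Sigma_1)$, the total profile is $F+f$, and $\Pi F=0$. In the notation of Section 3, (2.5) gives, uniformly in $w_2$,
$$\|N-N[f]\|_\infty+\|g(u)-g(u[f])\|_{L^1}\le C\,|\operatorname{supp}e| .\tag{5.4}$$

We compute $\langle U,v\rangle$ up to terms independent of $w_2$. The region $\{a<\tau\}$ gives such a term. In $\{a>\tau\}$ we have $U=-e'(s)$. The part $f(b)$ of $v$ then gives a constant. The part $f(a)$ gives $\frac12\int ef$, which is constant by (5.3).

For the part $N$, integrate by parts in $s$, using $N=0$ on $a=s$. Then insert
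$$N_s(a,s)=N_s(\tau,s)-\frac14\int_\tau^ag(u(a',s))\,da',$$
where $N(\tau,\cdot)$ does not depend on $w_2$. The result is
$$J_2=\text{const}+\tfrac12\|v-u_d\|^2+\tfrac\sigma2\|w_2\|^2-\frac18\int e(s)\int_\tau^s(s-a)\,g(u)\,da\,ds .\tag{5.5}$$

Take finitely many triples $(c_j,\lambda_j,s_j)\in\mathbb R^2\times[s_0,s_*)$. For small $d>0$, let $e$ be a sum of bumps with disjoint supports, the $j$-th lying within distance $O(d)$ to the right of $s_j$. Each bump has a plateau of length $d$ and two affine ramps of length $d^2$. On the $j$-th plateau, $e$ starts at $-8c_j/d$ and satisfies $e'=-\lambda_j-\bar f\circ\phi^{-1}$.

On that plateau, and for $a>\tau$, we then have
$$e=-8c_j/d+O(1),\qquad u=\lambda_j+f(a)+N .$$
The ramps contribute $O(d)$ to (5.5). By (5.4) and the uniform Lipschitz bound on $N$, the last term of (5.5) converges as $d\to0$ to
$$\sum_jc_j\int_\tau^{s_j}(s_j-a)\,g\big(\lambda_j+f(a)+N[f](a,s_j)\big)\,da .$$
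The convergence is uniform over all $w_2\in L^2(\Sigma_2)$.

Consequently, up to a constant and an arbitrarily small uniform error, the last term of (5.5) can be made equal to any finite sum of functionals
$$\int_\tau^{s}(s-a)\,V\big(f(a)+N[f](a,s)\big)\,da,\qquad V\in\mathcal V,\quad s\in[s_0,s_*).\tag{5.6}$$
At the same time, $|\operatorname{supp}e|$ can be made arbitrarily small.

**Step 3. The menu.** Put $r=s_0-a$ and $r_i=s_0-a_i$. Take $K$ from Lemma 5.2, and Schwartz functions $H,\tilde H\in\mathcal V$ with
$$H(y_i)=r_i^2,\qquad H'(y_i)=0,\qquad \tilde H(y_i)=-2r_i .$$
For $n\ge1$ and small $h>0$, let $\Phi$ be the sum of two functionals (5.6). The first has $s=s_0$ and $V=nK+\tilde H-H/h$. The second has $s=s_0+h$ and $V=H/h$.

There is a constant $C_0$, independent of $f$, with $|N[f](a,s_0+h)-N[f](a,s_0)|\le C_0h$. Writing $y=Y[f]$, Taylor's formula gives
$$\Big|\Phi-\int_I\big[r(nK+\tilde H)(y)+H(y)\big]da\Big|\le C_0\int_Ir\,|H'(y)|\,da+Ch .\tag{5.7}$$

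For $n\ge0$, $a\in I$ and $y\in\mathbb R$, define
$$\Theta_n(a,y)=r\big(nK+\tilde H-C_0|H'|\big)(y)+H(y)+r^2-\min_j(a-a_j)^2 .$$
Then $\Theta_n\ge\Theta_0\ge-C$, and
$$\Theta_n(a,y_i)=(a-a_i)^2-\min_j(a-a_j)^2 .$$
If $a$ is not a partition point, this last number is zero for $y_i=\bar y(a)$ and positive for the other $y_i$. For such $a$ and any real sequence $(y^n)$,
$$\limsup\Theta_n(a,y^n)\le0\quad\Longrightarrow\quad y^n\to\bar y(a)\ \text{ and }\ \Theta_n(a,y^n)\to0 .\tag{5.8}$$
Indeed, the hypothesis forces $K(y^n)\to0$. So $(y^n)$ is bounded, and each of its limit points is some $y_i$ with $\Theta_0(a,y_i)\le0$. The implication also holds along subsequences.

Let $\theta_n(a)=\inf_y\Theta_n(a,y)\in[-C,0]$. By (5.8), $\theta_n\to0$ almost everywhere, and hence in $L^1(I)$. Choose $A_n\to\infty$ with $A_n\|\theta_n\|_{L^1}\to0$.

For each $n$, take $h$ small and apply Step 2 to $A_n\Phi$. By (5.7), we obtain a leader $w_1^n$, with $|\operatorname{supp}e|\le1/n$, for which
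$$J_2(w_1^n,w_2)=\text{const}+\tfrac12\|v-u_d\|^2+\tfrac\sigma2\|w_2\|^2+\Phi_n(w_2),$$
$$\Phi_n(w_2)\ge A_n\int_I\Theta_n(a,Y[f](a))\,da-\frac1n,\qquad |\Phi_n(\bar w_2)|\le\frac1n .$$

**Step 4. Convergence of the responses.** Let $w_2^n$ be a $(1/n)$-response to $w_1^n$, with associated $f_n$, $v_n$ and $y^n=Y[f_n]$. Comparison with $\bar w_2$ gives
$$\tfrac12\|v_n-u_d\|^2+\tfrac\sigma2\|w_2^n\|^2+A_n\int_I\big(\Theta_n(a,y^n)-\theta_n\big)da\le\tfrac12\|u[\bar f]-u_d\|^2+\tfrac\sigma2\|\bar w_2\|^2+o(1).\tag{5.9}$$
All three terms on the left are nonnegative. So $(w_2^n)$ is bounded in $L^2$, and the integral tends to $0$.

Along a subsequence, (5.8) gives $y^n\to\bar y$ almost everywhere. Since $(y^n)$ is bounded in $L^2(I)$, the convergence also holds in $L^1(I)$. By (5.2) and (5.3), $w_2^n\to\bar w_2$ in $L^1$, and therefore weakly in $L^2$. By (2.5) and (5.4), $v_n\rightharpoonup u[\bar f]$.

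Weak lower semicontinuity and (5.9) now give $\|w_2^n\|\to\|\bar w_2\|$, so $w_2^n\to\bar w_2$ strongly. The limit does not depend on the subsequence. By (5.4), the final states converge to $Z[\bar f]$. Hence, for large $n$, every $(1/n)$-response to $w_1^n$ satisfies (2.2). ∎

The next result shows that Theorem 5.1 is a nonlinear effect.

**Proposition 5.3.** *Let $g$ be periodic or constant, and let $T>T_*$. Suppose that $a_*=T-\alpha(T)$ is smaller than $T_*$ and has a neighbourhood contained in $\Sigma_2\setminus\Sigma_1$. Then the system is not approximately controllable for any $\sigma>0$.*

For small $\delta$, the hypotheses on $T$ and on the control sets hold in the situation (5.1).

*Proof.* First let $g=0$. The point $a_*\in I_T$ is fixed by the map $t\mapsto2T-\phi(t)$. So there is an interval
$$I'=(\tau_1,\tau_2)\subset(T_-,T_*)\cap(\Sigma_2\setminus\Sigma_1),\qquad \tau_2=2T-\phi(\tau_1).$$
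Let $f$ be the difference of the profiles of two equilibria; it vanishes for negative times. The follower's Euler equation gives
$$\sigma\int_{I'}f\psi+\iint(f(a)-f(b))(\psi(a)-\psi(b))=0\qquad\text{for all }\psi\in L^2(I').$$

In $\widehat Q$, the condition $b\in I'$ implies $a\in I'$. For fixed $b\in(0,\tau_1)$, the variable $a$ runs through all of $I'$. For $b>\tau_2$, it misses $I'$. Hence, when $\int\psi=0$, we may replace $f$ by $f\mathbf 1_{I'}$ in this identity.

The resulting bilinear form is positive definite on $L^2(I')$. So $f|_{I'}$ lies in a fixed space of dimension at most one. The final states of the linear equilibria therefore lie in a proper closed affine subspace $\mathcal R$ of $\mathcal H$.

Now let $g$ have period $p>0$. Let $B$ map $w_2$ to the free wave with boundary value $w_2$ and zero initial data. If $j\in L^2(\Sigma_2)$ is integer-valued, so is $Bj$. The state for $w_2+pj$ is then $u+pBj$. With $\rho=\sigma w_2+B^*(u-u_d)$ and $C_1=\frac12(\sigma+\|B\|^2)$, we get
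$$J_2(w_1,w_2+pj)-J_2(w_1,w_2)\le C_1\Big\|pj+\frac\rho{2C_1}\Big\|^2-\frac{\|\rho\|^2}{4C_1}.$$
Choose $j$ by rounding $-\rho/(2C_1p)$. It follows that $\|\rho\|$ is bounded over all leaders and all $1$-responses.

If $w_2^0$ is the linear equilibrium for the same leader, then
$$(\sigma+B^*B)(w_2-w_2^0)=\rho-B^*N .$$
So $w_2-w_2^0$ is bounded as well. By (2.4), the final states of all $1$-responses lie within a bounded distance of $\mathcal R$. Targets far from $\mathcal R$ cannot be approached. ∎

## 6 Conclusions

The hierarchical controllability theorem of [6] extends to semilinear strings satisfying (G1). The extension holds for every price, every subcharacteristic $C^2$ motion and every $T>T_*$, with a follower that minimizes globally. Under (G2), and for $T$ close to $T_*$, the nonlinearity even lets the leader hand almost all of the control time to the follower.

Several questions are not settled here.

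- Our leaders have very large norm. We obtain no estimate of their cost, and no optimality system for a leader of least norm.
- In Theorem 5.1 we do not prove that the follower's infimum is attained. The conclusion concerns all nearly optimal responses, including any Nash equilibrium.
- We do not know whether Theorem 4.1 holds for every bounded Lipschitz $g$. The functions $\arctan$ and $\sin$ are not covered by (G1).
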